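\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rlin}{R^{\mathrm{lin}}}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\Rseq}{R^{\mathrm{seq}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Nonlinear Black-Box Gradient Estimators Can Beat All Linear Ones by the Cube Root of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-difference gradient estimators are linear in the noisy function values. We determine how much this linearity can cost in dimension $p$. When the second-order Taylor remainder at the target point is bounded by the cube of an arbitrary norm, the cost is only a universal constant among nonadaptive procedures: for budgets of order at least $p\log p$, we express the minimax mean squared error through Bernstein widths and attain its order with a linear estimator. When instead the third derivative is bounded in a permutation- and sign-invariant norm, we find the orders of both the linear and the general minimax risk for budgets at least $2p^2$, and they can differ. For the sup norm, soft-thresholded finite differences on a random nonadaptive design beat every linear estimator by a factor of order $p^{1/3}$, with no sparsity assumption on the gradient. This factor is the largest possible. For either class, any norm and budgets of order at least $p\log p$, not even sequential procedures gain more.
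\end{abstract}

\section{Introduction}

Sensitivity analysis and simulation optimization often require the gradient of a function $f:\R^p\to\R$ that can only be evaluated with noise. The usual estimator is the central finite difference (CFD), whose mean squared error (MSE) with $n$ evaluations has order $n^{-2/3}$ under third-order smoothness. CFD and its common variants, such as simultaneous perturbation \cite{spall} and spherical smoothing \cite{flaxman}, are all linear in the observations.

Lam, Li and Zhang \cite{llz} asked whether other estimators can do better in the minimax sense. They considered the class $\cA$ of functions whose second-order Taylor remainder at the target point $x_0$ is at most $\frac a6\|x-x_0\|^3$, for the $\ell_q$-norms with $q\in\{1,2,\infty\}$. For $p=1$ they showed that CFD is exactly minimax among linear estimators, and minimax up to a constant among all estimators. For $p\ge2$ their bounds leave polynomial gaps in $p$, which leave room for nonlinear estimators to be far better than linear ones. They also pointed out that $\cA$ only approximates the smaller and more familiar class $\cC$ of functions whose third derivative is bounded by $a$.

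We close these gaps, and show that the value of nonlinearity depends on the difference between $\cA$ and $\cC$. There are three main results.

First, on $\cA$, linear estimators are minimax among all nonadaptive procedures up to a universal constant, for every norm and every $n\ge64p\log_2(2p)$. The dimension factor in the risk is $(\sum_{m\le p}\beta_m^{6/5})^{5/3}$, where the $\beta_m$ are the Bernstein widths of the dual unit ball (Theorems \ref{t:linA} and \ref{t:genA}).

Second, on $\cC$, linear estimators can be polynomially suboptimal. For every norm that is invariant under permutations and sign changes, we find the order of the linear minimax risk for $n\ge2p$, and that of the general minimax risk for $n\ge2p^2$, with randomized designs allowed in both (Theorems \ref{t:linC} and \ref{t:genC}). For the sup norm they are $p^{2/3}n^{-2/3}$ and $p^{1/3}n^{-2/3}$.

Third, no larger gain is possible. For every norm and $n\ge64p\log_2(2p)$, no procedure, even a sequential one, improves on the best linear estimator by more than a factor of order $p^{1/3}$ on either class (Theorem \ref{t:cap}). Table \ref{tab} specializes the results to the $\ell_q$-norms.

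\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc|cc}
 & $q=1$ & $q=2$ & $q=\infty$ & $1\le q\le2$ & $2\le q\le\infty$\\\hline
$\cA$, linear, bounds in \cite{llz} & $[\frac43,\frac53]$ & $[\frac43,\frac53]$ & $[\frac23,\frac53]$ & &\\
$\cA$, nonadaptive, bounds in \cite{llz} & $[1,\frac53]$ & $[0,\frac53]$ & $[0,\frac53]$ & &\\\hline
$\cA$, linear or nonadaptive & $\frac53$ & $\frac53$ & $\frac23$ & $\frac53$ & $\frac23+\frac2q$\\
$\cC$, linear & $\frac53$ & $\frac43$ & $\frac23$ & $1+\frac2{3q}$ & $\frac23+\frac4{3q}$\\
$\cC$, nonadaptive or sequential & $\frac53$ & $\frac43$ & $\frac13$ & $1+\frac2{3q}$ & $\frac13+\frac2q$
\end{tabular}
\caption{The exponent $e$ in the minimax risk $p^{e}n^{-2/3}$. The last three rows hold for $n\ge32p$, $n\ge2p$ and $n\ge2p^2$, respectively.}\label{tab}
\end{table}

Our nonlinear estimator exploits a property of the bias. On $\cC$, the bias of a randomly rotated CFD is bounded in the dual norm, which for the sup norm is $\ell_1$. The bias is then nearly sparse although the gradient is arbitrary, and its large entries can be removed by thresholding the differences between estimates with different perturbation sizes. The advantage of thresholding over linear rules on $\ell_1$-balls is classical \cite{dj}, and so is its link with variable bandwidths \cite{lms}. Our linear estimator on $\cA$ comes from an optimal design argument of Kiefer--Wolfowitz type \cite{kw}. Our general lower bounds use Assouad's method \cite{tsybakov}. The hard functions in $\cA$ hide a random linear form wherever it is small, a device used for inexact oracles in \cite{cddk,sv}; we apply it at many scales simultaneously.

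The closest recent work is on zeroth-order optimization. For strongly convex functions with third derivative bounded in the Euclidean operator norm, Zhang et al.\ \cite{zhang} and Loginov et al.\ \cite{loginov} proved that the rate $(p^2/n)^{2/3}$ of \cite{akhavan} is optimal. Their constructions also give the entries for $\cC$ with $q=2$ in Table \ref{tab}, which we do not claim as new, and our Lemma \ref{l:seq} adapts the radially localized hypercube of \cite{zhang} to other norms. Frobenius-norm smoothness is treated in \cite{yu,loginov}, and \cite{loginov} also studies convex optimization in non-Euclidean geometries. For gradient estimation itself, \cite{ah} gives a lower bound of order $\sqrt{p/n}$ in $\ell_1$ loss, \cite{llp} improves leading constants by pilot tuning, and \cite{wang} uses a nonlinear estimator under the assumption that the gradient is sparse. In statistics, linear rules are known to be nearly minimax for one linear functional \cite{donoho}, and for vectors under conditions on the parameter set and up to logarithmic factors \cite{jn}. Those results concern a given experiment, whereas the design is optimized here. To our knowledge, the formula for general norms, the polynomial separation and the matching limit on it are new.

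Section \ref{s:lin} sets up the problem and treats linear estimators. Section \ref{s:gen} treats general procedures, and Section \ref{s:con} concludes. The appendix states the results that we quote and proves three auxiliary lemmas.

\section{Linear Minimax Risk and Optimal Estimators}\label{s:lin}

Section \ref{s:set} defines the risks and the geometric quantities that govern them. Sections \ref{s:linA} and \ref{s:linC} study linear estimators on $\cA$ and on $\cC$.

\subsection{Setting}\label{s:set}

Let $p\ge2$ and take $x_0=0$. Fix a norm $\|\cdot\|$ on $\R^p$ with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto a subspace $E$. For $a>0$, define the classes of Borel functions
\begin{align*}
\cA&=\Big\{f:\ \nabla^2f(0)\text{ exists and }\big|f(x)-f(0)-\ip{\nabla f(0)}{x}-\tfrac12x^T\nabla^2f(0)x\big|\le\tfrac a6\|x\|^3\text{ for all }x\Big\},\\
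\cC&=\Big\{f\in C^3(\R^p):\ \big|D^3f(x)[u,v,w]\big|\le a\|u\|\|v\|\|w\|\text{ for all }x,u,v,w\Big\}.
\end{align*}
By Taylor's theorem, $\cC\subset\cA$. Neither class restricts the value, gradient or Hessian at $0$.

A procedure queries at most $n$ points $X_1,X_2,\dots$ and returns an estimate $\widehat\theta$ of $\nabla f(0)$. Each query at $x$ returns a fresh observation $Y(x)$, whose law depends only on $x$ and has mean $f(x)$ and variance at most $b$. A \emph{sequential} procedure chooses each query from the previous observations and a random seed. A \emph{nonadaptive} procedure chooses all queries from the seed alone. A \emph{linear} estimator is a nonadaptive procedure with $\widehat\theta=\sum_jw_jY_j(X_j)$, where the $w_j\in\R^p$ depend only on the seed. For $\cF\in\{\cA,\cC\}$, let
\[
\Rlin(\cF)\ \ge\ \Rna(\cF)\ \ge\ \Rseq(\cF)
\]
be the infima, over these three types of procedure, of $\sup\E|\widehat\theta-\nabla f(0)|^2$. The supremum is over $f\in\cF$ and all noise laws as above. All our lower bounds use only $N(0,b)$ noise.

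Put $r_n=(ab/n)^{2/3}$. The substitution $f(x)=\sqrt b\,\tilde f(x/s)$ with $s^3=\sqrt b/a$ shows that each risk is $(ab)^{2/3}$ times its value at $a=b=1$. We therefore take $a=b=1$ in all lemmas, constructions and proofs. The letters $c,C$ denote positive universal constants, which do not depend on the norm, and $\asymp$ denotes equality up to such constants.

For $1\le m\le p$, define
\begin{equation}\label{e:beta}
\beta_m=\max_{\dim E=m}\ \max\big\{\beta:\ \beta|P_Ex|\le\|x\|\text{ for all }x\in\R^p\big\},
\qquad
\Gamma=\Big(\sum_{m=1}^p\beta_m^{6/5}\Big)^{5/3}.
\end{equation}
By duality, $\beta_m$ is the radius of the largest $m$-dimensional Euclidean ball inside the dual unit ball, known as its Bernstein width. The sequence is nonincreasing, with $\beta_1=\max_{|x|=1}\|x\|=\max_{\|v\|_*=1}|v|$ and $\beta_p=\min_{|x|=1}\|x\|$.

We call the norm \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Its dual is then symmetric too. A uniformly random signed permutation matrix $\Pi$ satisfies
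\begin{equation}\label{e:iso}
\E\big[(\Pi x)(\Pi x)^T\big]=|x|^2I/p.
\end{equation}
For a symmetric norm, let $\bar\beta=\|(1,\dots,1)\|/\sqrt p$. Then
\begin{equation}\label{e:l1}
\|v\|_1\le\sqrt p\,\bar\beta\,\|v\|_*,\qquad \frac{\bar\beta}{\sqrt p}\|x\|_1\le\|x\|,\qquad \bar\beta\le\beta_1\le\sqrt p\,\bar\beta .
\end{equation}
The first inequality follows by pairing $v$ with its sign vector, and the second by averaging $(|x_1|,\dots,|x_p|)$ over permutations. The last follows from the first and $|v|\le\|v\|_1$. For the $\ell_q$-norm, $\bar\beta=p^{1/q-1/2}$, $\beta_1=\max\{1,\bar\beta\}$ and $\beta_p=\min\{1,\bar\beta\}$.

\subsection{Bounded Taylor Remainder}\label{s:linA}

Our first theorem constructs a linear estimator for every norm. Theorem \ref{t:genA} will show that its risk has the optimal order.

\begin{theorem}\label{t:linA}
For any norm and any $n\ge64p\log_2(2p)$,
\[
\Rlin(\cA)\le C\,\Gamma\,r_n,
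\]
and the bound is attained with a deterministic design. If the norm is symmetric, then $\Gamma\asymp p^{5/3}\beta_p^2$, and the bound holds for all $n\ge32p$.
\end{theorem}

To see where the exponent $6/5$ comes from, take $\|x\|^2=\sum_ic_i^2x_i^2$ with $c_1\ge\dots\ge c_p>0$, so that $\beta_m=c_m$. Coordinatewise CFD with $n_i$ evaluations on axis $i$ has risk of order $\sum_ic_i^2n_i^{-2/3}$, and the best allocation is $n_i\propto c_i^{6/5}$. A general norm has no preferred axes, and we replace them by orthogonal subspaces whose dimensions are bounded by a geometric sequence. The next two lemmas supply a design for each subspace. Let $\mathcal M$ be the compact convex hull of $\{zz^T:\|z\|\le1\}$.

\begin{lemma}\label{l:design}
Let $0\le m<p$ and $T=\sum_{i>m}\beta_i^2$. There are $\Sigma\in\mathcal M$ and a subspace $F$ with $\dim F\le4m$ such that $\Sigma\succeq P_{F^\perp}/(4T)$.
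\end{lemma}

This is a design version of the known comparisons between Weyl numbers and $2$-summing norms (see \cite{pietsch}). We give a direct proof.

\begin{proof}
Let $\Sigma$ minimize $\tr[(I-2T\Sigma)_+^2]$ over $\mathcal M$, where $(\cdot)_+$ is the positive part of a symmetric matrix, and put $Q=(I-2T\Sigma)_+$. The objective is the squared distance from $I-2T\Sigma$ to the negative semidefinite cone, so it is differentiable with gradient $-4TQ$. First-order optimality gives
\[
z^TQz\le\tr(Q\Sigma)\le\frac{\tr Q}{2T}\qquad\text{whenever }\|z\|\le1 .
\]
Let $1\ge\mu_1\ge\dots\ge\mu_p\ge0$ be the eigenvalues of $Q$, and let $E$ be spanned by its first $i$ eigenvectors. Since $\mu_i|P_Ez|^2\le z^TQz$, definition \eqref{e:beta} gives $\mu_i\le\beta_i^2\tr Q/(2T)$. Using this for $i>m$ and $\mu_i\le1$ for $i\le m$, we get $\tr Q\le m+\frac12\tr Q$, that is, $\tr Q\le2m$. Let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/(4T)$. Each contributes more than $1/2$ to $\tr Q$, so $\dim F\le4m$.
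\end{proof}

\begin{lemma}\label{l:block}
Let $P$ be an orthogonal projection of rank at most $d$, and suppose $\Sigma\succeq P/\kappa$ for some $\Sigma\in\mathcal M$ and $\kappa>0$. For every integer $N\ge16p$ there is a linear estimator of $P\nabla f(0)$, with values in the range of $P$ and with $2N$ deterministic queries, whose MSE on $\cA$ is at most $18\kappa(d/N)^{2/3}$.
\end{lemma}

Lemma \ref{l:block} is a least squares calculation, given in Appendix \ref{a:proofs}.

\begin{proof}[Proof of Theorem \ref{t:linA}]
Let $K=\lfloor\log_2p\rfloor$. For $0\le k\le K$, apply Lemma \ref{l:design} with $m=2^k-1$ and $T_k=\sum_{i\ge2^k}\beta_i^2$ to obtain $\Sigma_k$ and $F_k$. Put $H_k=F_0+\dots+F_k$ and $H_{K+1}=\R^p$, and let $P_k$ project onto $H_{k+1}\cap H_k^\perp$. Since $H_0=\{0\}$, the $P_k$ are mutually orthogonal and sum to $I$. Moreover $\operatorname{rank}P_k\le2^{k+4}$ and $\Sigma_k\succeq P_k/(4T_k)$.

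Let $\omega_k=2^{2k/5}T_k^{3/5}$, $\Omega=\sum_k\omega_k$ and $N_k=\max\{16p,\lceil n\omega_k/(4\Omega)\rceil\}$. Then $\sum_k2N_k\le n/2+32p(K+1)\le n$. Estimate each $P_k\nabla f(0)$ by Lemma \ref{l:block} and add the results. The errors lie in orthogonal subspaces, so the MSE is at most
\[
\sum_k72\,T_k\Big(\frac{2^{k+6}\,\Omega}{n\,\omega_k}\Big)^{2/3}=1152\,\Omega^{5/3}n^{-2/3}.
\]
By monotonicity of $(\beta_m)$ and subadditivity of $t\mapsto t^{3/5}$,
\[
\Omega\le\sum_{k=0}^K2^{2k/5}\sum_{l=k}^K\big(2^l\beta_{2^l}^2\big)^{3/5}\le5\sum_{l=0}^K2^l\beta_{2^l}^{6/5}\le10\sum_{m=1}^p\beta_m^{6/5}.
\]
This proves the first assertion.

Now let the norm be symmetric, and let $E$ attain $\beta_m$. Averaging $\beta_m^2|P_E\Pi x|^2\le\|x\|^2$ with \eqref{e:iso} gives $\beta_m^2\le(p/m)\beta_p^2$. Hence $p\beta_p^{6/5}\le\sum_m\beta_m^{6/5}\le\frac52p\beta_p^{6/5}$. Applying \eqref{e:iso} to a vector $z$ with $\|z\|=1$ and $|z|=1/\beta_p$ shows that $I/(p\beta_p^2)\in\mathcal M$. One application of Lemma \ref{l:block}, with $P=I$ and $N=\lfloor n/2\rfloor$, finishes the proof.
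\end{proof}

\subsection{Bounded Third Derivative}\label{s:linC}

On $\cC$ we use CFD along random orthonormal directions, as in \cite{feng,loginov}. Let $(U_1,\dots,U_p)$ be a uniformly random orthonormal basis, and let $L_{\delta,M}$ be the average of $M$ independent copies of
\[
\sum_{i=1}^p\frac{Y(\delta U_i)-Y(-\delta U_i)}{2\delta}\,U_i .
\]
Each copy uses a new basis, and the total cost is $2pM$ evaluations.

\begin{theorem}\label{t:linC}
For any symmetric norm and any $n\ge2p$,
\[
\Rlin(\cC)\asymp\big(p^2\beta_p^2\,\beta_1\big)^{2/3}r_n .
\]
The upper bound is attained by $L_{\delta,M}$ for suitable $\delta$ and $M$, and the lower bound holds for all $n\ge1$.
\end{theorem}

The proof uses two lemmas, both of which are needed again in Section \ref{s:gen}. The first, proved in Appendix \ref{a:proofs}, bounds the bias of $L_{\delta,M}$ in the dual norm. The second provides hard functions.

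\begin{lemma}\label{l:rot}
Let the norm be symmetric and $f\in\cC$. Then $L_{\delta,M}=\nabla f(0)+B_\delta+\zeta+\xi$, where $B_\delta$ depends only on $f$ and $\delta$, and
\[
\|B_\delta\|_*\le\frac{\beta_p^2\delta^2}{2},\qquad
\E|\zeta|^2\le\frac{8\beta_1^2\beta_p^4\delta^4}{M},\qquad
\E\xi_i^2\le\frac1{2M\delta^2}\quad(1\le i\le p).
\]
\end{lemma}

\begin{lemma}\label{l:wave}
Consider any norm, and suppose $\beta|P_Ex|\le\|x\|$ for all $x$, where $\beta>0$. For $s>0$ and $\|v\|_*\le1$, let
\[
f_v(x)=\frac{s^3}{5}\sin\Big(\frac{\ip vx}{s}\Big)\chi(x),\qquad\chi(x)=\exp\Big(-\frac{\beta^2|P_Ex|^2}{2s^2}\Big).
\]
Then $f_v\in\cC$ and $\nabla f_v(0)=s^2v/5$. Also, $|P_Ex|\chi(x)\le s/\beta$ for all $x$.
\end{lemma}

\begin{proof}
With $Z\sim N(0,I)$, we have $f_v(x)=\frac{s^3}5\E\sin(\ip{v+\beta P_EZ}{x}/s)$. If $\|u\|\le1$, then $\ip{v+\beta P_EZ}{u}$ is normal with mean in $[-1,1]$ and variance at most $1$. Its second and fourth moments are at most $2$ and $10$, so its third absolute moment is at most $\sqrt{20}<5$. Differentiating three times and applying H\"older's inequality gives $f_v\in\cC$. The other two claims are immediate.
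\end{proof}

\begin{proof}[Proof of Theorem \ref{t:linC}]
Put $A=\beta_1\beta_p^2$ and $M=\lfloor n/(2p)\rfloor\ge n/(4p)$. Since $|B_\delta|\le\beta_1\|B_\delta\|_*$, Lemma \ref{l:rot} bounds the MSE of $L_{\delta,M}$ by $C(A^2\delta^4+p/(M\delta^2))$. The choice $\delta^6=p/(MA^2)$ gives the upper bound.

For the lower bound, suppose a linear estimator has worst-case MSE at most $\rho\in(0,\infty)$, and take standard normal noise. The case $f=0$ gives $\E\sum_j|w_j|^2\le\rho$. Choose $v_0$ with $\|v_0\|_*=1$ and $|v_0|=\beta_1$, and let $v=\Pi v_0$ be independent of the seed. Run the estimator on the function $f_v$ of Lemma \ref{l:wave}, with $E=\R^p$ and $\beta=\beta_p$. By \eqref{e:iso} and $|\sin t|\le|t|$,
\[
\E\sum_j\ip{w_j}{v}^2\le\frac{\beta_1^2\rho}{p},\qquad
\E\sum_jf_v(X_j)^2\le\frac{n\,s^6\beta_1^2}{25\,p\,\beta_p^2}.
\]
The Cauchy--Schwarz inequality now gives
\[
\E\ip{\widehat\theta}{v}=\E\sum_j\ip{w_j}{v}f_v(X_j)\le\frac{s^2\beta_1^2}{5}\cdot\frac{s\sqrt{n\rho}}{p\beta_p},
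\]
whereas $\ip{\nabla f_v(0)}{v}=s^2\beta_1^2/5$. With $s=p\beta_p/(2\sqrt{n\rho})$, we obtain
\[
\beta_1\sqrt\rho\ \ge\ \E\ip{\nabla f_v(0)-\widehat\theta}{v}\ \ge\ \frac{s^2\beta_1^2}{10}=\frac{p^2\beta_p^2\beta_1^2}{40\,n\rho}.
\]
Hence $\rho\ge\big(p^2\beta_p^2\beta_1/(40n)\big)^{2/3}$.
\end{proof}

\section{General Minimax Risk}\label{s:gen}

We now drop the restriction to linear estimators. Section \ref{s:genA} treats $\cA$, Section \ref{s:genC} treats $\cC$, and Section \ref{s:cap} compares all the risks. The lower bounds rest on the following weighted form of Assouad's lemma, proved in Appendix \ref{a:proofs}. For $\epsilon\in\{-1,1\}^m$, let $\epsilon^i$ be $\epsilon$ with its $i$th sign reversed.

\begin{lemma}\label{l:assouad}
Let $u_1,\dots,u_m$ be orthonormal, and let $f_\epsilon\in\cF$ satisfy $\nabla f_\epsilon(0)=\sum_i\epsilon_i\gamma_iu_i$ for all $\epsilon\in\{-1,1\}^m$. Put $J_\epsilon(x)=\sum_i\gamma_i^2(f_\epsilon(x)-f_{\epsilon^i}(x))^2$. Then
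\[
\Rseq(\cF)\ge\frac12\sum_i\gamma_i^2-\frac n8\sup_x\max_\epsilon J_\epsilon(x),\qquad
\Rna(\cF)\ge\frac12\sum_i\gamma_i^2-\frac n8\sup_x\,2^{-m}\sum_\epsilon J_\epsilon(x).
\]
\end{lemma}

We write $\eta_t(y)=\operatorname{sign}(y)(|y|-t)_+$ for soft thresholding, applied coordinatewise to vectors. It is $1$-Lipschitz and satisfies $|\eta_t(y)-y|\le t$ for real $y$.

\subsection{Bounded Taylor Remainder}\label{s:genA}

\begin{theorem}\label{t:genA}
For any norm and any $n\ge1$, we have $\Rna(\cA)\ge c\,\Gamma\,r_n$. Consequently, under the budget conditions of Theorem \ref{t:linA},
\[
\Rlin(\cA)\asymp\Rna(\cA)\asymp\Big(\sum_{m=1}^p\beta_m^{6/5}\Big)^{5/3}\Big(\frac{ab}{n}\Big)^{2/3}.
\]
\end{theorem}

The proof groups the widths by magnitude and gives each group its own subspace and length scale. The gradient component in a subspace is visible essentially only to queries at the corresponding scale, so a design has to pay for each group separately.

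\begin{proof}
\emph{Subspaces.} For $l\in\mathbb Z$, let $I_l=\{m:32^{-l}\le\beta_m<32^{1-l}\}$. Below, $l$ ranges over the finitely many indices with $I_l\neq\emptyset$. We construct, in increasing order of $l$, mutually orthogonal subspaces $E_l$ with
\begin{equation}\label{e:El}
\dim E_l=\#I_l,\qquad32^{-l}|P_{E_l}x|\le\|x\|\quad\text{for all }x.
\end{equation}
Let $m=\max I_l$, and take an $m$-dimensional subspace attaining $\beta_m$. The earlier subspaces have total dimension $m-\#I_l$, so this one contains a subspace $E_l$ of dimension $\#I_l$ orthogonal to all of them. This $E_l$ satisfies \eqref{e:El}. Let $(u_i)_{i\in I_l}$ be an orthonormal basis of it.

\emph{Functions.} For $h>0$, put $h_l=2^lh$, and put $\gamma_i=32^{-l}h_l^2=8^{-l}h^2$ for $i\in I_l$. Define
\[
\phi_{l,\epsilon}(x)=\sum_{i\in I_l}\epsilon_i\gamma_i\ip{u_i}{x},\qquad
t_l(x)=\frac{h_l\|x\|(\|x\|-h_l)_+}{12},\qquad
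f_\epsilon(x)=\sum_l\eta_{t_l(x)}\big(\phi_{l,\epsilon}(x)\big).
\]
All thresholds vanish near $0$. There $f_\epsilon$ is linear, with gradient $\sum_i\epsilon_i\gamma_iu_i$. Its Taylor remainder at any $x$ is at most
\[
\sum_lt_l(x)\le\frac{\|x\|^2}{12}\sum_{l:\,h_l<\|x\|}h_l\le\frac{\|x\|^3}{6}
\]
in absolute value, so $f_\epsilon\in\cA$.

\emph{Information in one query.} Fix $x\ne0$, put $y_l=\|x\|/h_l$, and let $\epsilon$ be uniformly random. By \eqref{e:El},
\begin{equation}\label{e:var}
\sum_{i\in I_l}\gamma_i^2\ip{u_i}{x}^2\le h_l^4\|x\|^2=h_l^6y_l^2 .
\end{equation}
Hoeffding's inequality therefore gives $\mathbb P(|\phi_{l,\epsilon}(x)|>t_l(x))\le2e^{-(y_l-1)_+^2/288}$. For $i\in I_l$, we have $|f_\epsilon(x)-f_{\epsilon^i}(x)|\le2\gamma_i|\ip{u_i}{x}|$, and the difference vanishes unless $|\phi_{l,\epsilon}(x)|$ or $|\phi_{l,\epsilon^i}(x)|$ exceeds $t_l(x)$. Using \eqref{e:var} again, together with $\gamma_i^2h_l^6=h^{10}$ for $i\in I_l$, we get
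\[
\E J_\epsilon(x)\le16\,h^{10}\sum_ly_l^2\,e^{-(y_l-1)_+^2/288}\le C_1h^{10}.
\]
Here $C_1$ is universal because each interval $[2^j,2^{j+1})$ contains at most one $y_l$. The bound also holds at $x=0$.

\emph{Choice of $h$.} Since $\beta_m^{6/5}<64^{1-l}$ for $m\in I_l$, we have $\sum_i\gamma_i^2=h^4\sum_l64^{-l}\#I_l\ge h^4\Gamma^{3/5}/64$. Lemma \ref{l:assouad} yields
\[
\Rna(\cA)\ge\frac{h^4\Gamma^{3/5}}{128}-\frac{C_1nh^{10}}{8}.
\]
With $h^6=\Gamma^{3/5}/(32C_1n)$, the right side equals $h^4\Gamma^{3/5}/256=c\,\Gamma n^{-2/3}$.
\end{proof}

This settles the orders of the linear and general risks in \cite{llz}, for $n\ge32p$. The coordinatewise CFD studied there has worst-case MSE of order $p^{5/3}r_n$ on $\cA$ for every $q$, since the remainders on different axes can be chosen independently. It is therefore optimal among nonadaptive procedures up to a universal constant for $q\le2$, and suboptimal by a factor of order $p$ for $q=\infty$.

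\subsection{Bounded Third Derivative}\label{s:genC}

On $\cC$, nonlinearity replaces $\beta_1$ in Theorem \ref{t:linC} by $\bar\beta$, which can be smaller by a factor $\sqrt p$.

\begin{theorem}\label{t:genC}
Let the norm be symmetric.
\begin{enumerate}
\item For any $n\ge1$, we have $\Rseq(\cC)\ge\frac1{20}\big(p^2\beta_p^2\,\bar\beta\big)^{2/3}r_n$.
\item For any $n\ge2p$, we have $\Rna(\cC)\le C\big(p^2\beta_p^2\max\{\bar\beta,\beta_1\sqrt{p/n}\}\big)^{2/3}r_n$.
\end{enumerate}
Consequently, if $n\ge2p(\beta_1/\bar\beta)^2$, and in particular if $n\ge2p^2$, then
\[
\Rna(\cC)\asymp\Rseq(\cC)\asymp\big(p^2\beta_p^2\,\bar\beta\big)^{2/3}r_n,\qquad
\frac{\Rlin(\cC)}{\Rna(\cC)}\asymp\Big(\frac{\beta_1}{\bar\beta}\Big)^{2/3}.
\]
For the $\ell_q$-norm with $2\le q\le\infty$, this ratio has order $p^{1/3-2/(3q)}$.
\end{theorem}

A simple family explains the gap. For the sup norm, $\sum_ia_ix_i^3/6$ belongs to $\cC$ exactly when $\sum_i|a_i|\le1$. A linear estimator has to protect every coordinate against the case $a_i=1$, although most of the $a_i$ are of order at most $1/p$. A nonlinear estimator can use a large perturbation and correct only the coordinates where this does visible harm.

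We now define the estimator, for $n\ge100p$. Let
\[
M=\Big\lfloor\frac n{100p}\Big\rfloor,\qquad\lambda=\min\Big\{\frac{\beta_1}{\bar\beta},\sqrt M\Big\},\qquad K=\lfloor\log_4\lambda\rfloor,
\]
and determine $\delta_0,\tau>0$ from
\begin{equation}\label{e:tune}
\tau^2=\frac1{M\delta_0^2},\qquad\beta_1\beta_p^2\delta_0^2=\lambda\sqrt p\,\tau .
\end{equation}
For $0\le k\le K$, put $\delta_k=2^{-k}\delta_0$, $M_k=\lceil2^{-k/2}M\rceil$ and $t_k=2^{7k/4}\tau$. Let $G_k$ be the coordinatewise median of seven independent copies of $L_{\delta_k,M_k}$. The medians, a standard device \cite{ny}, compensate for the noise having only two moments. The estimator is
\begin{equation}\label{e:est}
\widehat\theta=G_0+\sum_{k=1}^K\eta_{t_k}(G_k-G_{k-1}).
\end{equation}
All queries are chosen in advance. Since $2^{K/2}\le M$, we have $M_k\le2^{1-k/2}M$, so their number is $14p\sum_kM_k\le98pM\le n$.

The lower bound in Theorem \ref{t:genC} comes from a lemma that holds for every norm.

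\begin{lemma}\label{l:seq}
Let $E$ have orthonormal basis $u_1,\dots,u_m$, and let $\alpha,\beta>0$. Suppose that $\beta|P_Ex|\le\|x\|$ for all $x$, and that $v_\epsilon=\alpha m^{-1/2}\sum_i\epsilon_iu_i$ satisfies $\|v_\epsilon\|_*\le1$ for all $\epsilon\in\{-1,1\}^m$. Then $\Rseq(\cC)\ge\frac1{20}(m^2\beta^2\alpha/n)^{2/3}$.
\end{lemma}

\begin{proof}
Let $f_\epsilon=f_{v_\epsilon}$ be as in Lemma \ref{l:wave}. Lemma \ref{l:assouad} applies with every $\gamma_i$ equal to $\gamma=s^2\alpha/(5\sqrt m)$. We have $|f_\epsilon(x)-f_{\epsilon^i}(x)|\le2\gamma|\ip{u_i}{x}|\chi(x)$, so $J_\epsilon(x)\le4\gamma^4s^2/\beta^2$. Hence
\[
\Rseq(\cC)\ge\frac{m\gamma^2}{2}\Big(1-\frac{n\gamma^2s^2}{m\beta^2}\Big).
\]
Take $s^6=25m^2\beta^2/(2n\alpha^2)$. The bracket is then $1/2$, and the bound is $s^4\alpha^2/100$. The claim follows from $(25/2)^{2/3}>5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:genC}]
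\emph{Proof of Assertion 1.} Apply Lemma \ref{l:seq} to the standard basis of $\R^p$, with $\beta=\beta_p$ and $\alpha=\bar\beta$. The second inequality in \eqref{e:l1} gives $\|v_\epsilon\|_*\le1$.

\medskip\noindent\emph{Proof of Assertion 2.} For $2p\le n<100p$ the claim follows from Theorem \ref{t:linC}, so let $n\ge100p$. By \eqref{e:tune} and $M\ge n/(200p)$,
\[
p\tau^2=\Big(\frac{p\,\beta_1\beta_p^2}{M\lambda}\Big)^{2/3}\le C\Big(\frac{p^2\beta_p^2\max\{\bar\beta,\beta_1\sqrt{p/n}\}}{n}\Big)^{2/3}.
\]
It thus suffices to show that \eqref{e:est} has MSE at most $Cp\tau^2$.

Apply Lemma \ref{l:rot} to the seven copies at level $k$. They share the same bias, which we denote by $B^k$. Let $\xi^k$ be the coordinatewise median of their seven $\xi$-terms, and define $\zeta^k$ by
\[
G_k=\nabla f(0)+B^k+\xi^k+\zeta^k .
\]
We bound the three error terms in turn. From Lemma \ref{l:rot}, \eqref{e:l1} and \eqref{e:tune},
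\begin{equation}\label{e:B}
|B^K|\le\tfrac12\,4^{-K}\lambda\sqrt p\,\tau\le2\sqrt p\,\tau,\qquad
\|B^k\|_1\le\tfrac12\,4^{-k}\,\frac{\lambda\bar\beta}{\beta_1}\,p\tau\le\tfrac12\,4^{-k}p\tau .
\end{equation}
A median changes by at most the largest change in its arguments, so $|\zeta^k|^2$ is at most the sum of the squared norms of the seven $\zeta$-terms. Since $\lambda^2\le M$,
\begin{equation}\label{e:zeta}
\E|\zeta^k|^2\le\frac{56\cdot16^{-k}\lambda^2p\tau^2}{M_k}\le56\cdot2^{-k}p\tau^2 .
\end{equation}
Each coordinate of each $\xi$-term has second moment at most $\sigma_k^2$, where $\sigma_k=2^{5k/4}\tau$. A median of seven numbers exceeds $u$ in absolute value only if at least four of them do. By Chebyshev's inequality and independence,
\begin{equation}\label{e:xi}
\mathbb P(|\xi^k_i|>u)\le35(\sigma_k/u)^8\qquad\text{for all }u>0 .
\end{equation}
In particular, $\E|\xi^0|^2\le Cp\tau^2$.

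Put $d^k=B^k-B^{k-1}$ and $e^k=\xi^k-\xi^{k-1}$. Telescoping the biases gives
\begin{equation}\label{e:tel}
\widehat\theta-\nabla f(0)=B^K+\xi^0+\zeta^0+\sum_{k=1}^K\Big[\eta_{t_k}\big(d^k+e^k+\zeta^k-\zeta^{k-1}\big)-d^k\Big].
\end{equation}
For real $d,e,z$ we have
\begin{equation}\label{e:soft}
|\eta_t(d+e+z)-d|\le\min\{|d|,2t\}+(|e|-t)_++|z| .
\end{equation}
Indeed, if $z=0$ and $|e|\le t$, then $\eta_t(d+e)$ lies between $0$ and $d$ and is within $2t$ of $d$. The general case follows because $\eta_t$ is $1$-Lipschitz.

For the first term in \eqref{e:soft}, the $\ell_1$ bound in \eqref{e:B} gives
\[
\sum_i\min\{|d^k_i|,2t_k\}^2\le2t_k\|d^k\|_1\le5\cdot2^{-k/4}p\tau^2 .
\]
For the second, \eqref{e:xi} gives $\mathbb P(|e^k_i|>u)\le70(2\sigma_k/u)^8$, and hence
\[
\sum_i\E(|e^k_i|-t_k)_+^2\le\sum_i\int_{t_k}^\infty2u\,\mathbb P(|e^k_i|>u)\,du\le\frac{Cp\,\sigma_k^8}{t_k^6}=C\,2^{-k/2}p\tau^2 .
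\]
The third is controlled by \eqref{e:zeta}. The $k$th bracket in \eqref{e:tel} therefore has root mean squared norm at most $C2^{-k/8}\sqrt p\,\tau$. These bounds are summable, and Minkowski's inequality gives $\E|\widehat\theta-\nabla f(0)|^2\le Cp\tau^2$.

The remaining claims follow from the two assertions, Theorem \ref{t:linC} and $\beta_1/\bar\beta\le\sqrt p$.
\end{proof}

\subsection{The Largest Possible Gain}\label{s:cap}

One might hope for a larger separation from a less regular norm, or from sequential sampling. Our last theorem rules out both. It compares the largest of our six risks with the smallest.

\begin{theorem}\label{t:cap}
For any norm and any $n\ge64p\log_2(2p)$,
\[
\Rlin(\cA)\le C\,p^{1/3}\,\Rseq(\cC).
\]
In particular, $\Rlin(\cF)\le Cp^{1/3}\Rseq(\cF)$ for $\cF\in\{\cA,\cC\}$. If also $n\ge2p^2$, then, with suprema over all norms on $\R^p$,
\[
\sup_{\|\cdot\|}\frac{\Rlin(\cC)}{\Rna(\cC)}\ \asymp\ \sup_{\|\cdot\|}\frac{\Rlin(\cC)}{\Rseq(\cC)}\ \asymp\ p^{1/3}.
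\]
\end{theorem}

\begin{proof}
Let $E$ attain $\beta_m$. Every $v\in E$ with $|v|=\beta_m$ has $\|v\|_*\le1$, so Lemma \ref{l:seq} applies with $\alpha=\beta=\beta_m$. Writing $\rho=20n^{2/3}\Rseq(\cC)$, we obtain $\beta_m^2\le\rho\,m^{-4/3}$ for every $m$. Therefore
\[
\Gamma\le\rho\Big(\sum_{m=1}^pm^{-4/5}\Big)^{5/3}\le5^{5/3}p^{1/3}\rho,
\]
and Theorem \ref{t:linA} gives the first inequality. The second follows from $\cC\subset\cA$. By Theorem \ref{t:genC}, the sup norm attains the order $p^{1/3}$ in both suprema.
\end{proof}

\section{Conclusion}\label{s:con}

For budgets of order at least $p\log p$, linear estimators lose only a universal constant against nonadaptive procedures on the Taylor remainder class of \cite{llz}, whatever the norm. This conclusion does not carry over to functions with bounded third derivative. There, for the sup norm and budgets at least $2p^2$, thresholding gains a factor of order $p^{1/3}$, which is the most that any norm allows.

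Several cases are not settled here. For symmetric norms, our bounds on the general risk on $\cC$ match only when $n$ is at least of order $p(\beta_1/\bar\beta)^2$. For other norms we have no formula for the risks on $\cC$, and we have not determined the sequential risk on $\cA$ in general. Our optimal estimators on $\cC$ use randomized designs, all our estimators are tuned with $a$ and $b$, and we have not optimized the constants.

\appendix
\section*{Appendix}
\section{Useful Results}

\begin{lemma}[Batson, Spielman and Srivastava \cite{bss}]\label{l:bss}
For any finite family of vectors $v_i\in\R^d$, there are weights $s_i\ge0$, at most $4d$ of them nonzero, such that
\[
\sum_iv_iv_i^T\preceq\sum_is_iv_iv_i^T\preceq9\sum_iv_iv_i^T .
\]
\end{lemma}

\begin{lemma}[Poincar\'e inequality on the sphere; see \cite{bgl}]\label{l:poin}
Let $U$ be uniform on the Euclidean unit sphere of $\R^p$, $p\ge2$. If $\psi\in C^1(\R^p)$ and $\E\psi(U)=0$, then $\E\psi(U)^2\le\E|\nabla\psi(U)|^2/(p-1)$.
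\end{lemma}

\section{Missing Proofs}\label{a:proofs}

\begin{proof}[Proof of Lemma \ref{l:block}]
Write $\Sigma=\sum_i\pi_iy_iy_i^T$ as a finite convex combination with $\|y_i\|\le1$. Apply Lemma \ref{l:bss} to the vectors $\sqrt{\pi_i}\,(y_i,1)\in\R^{p+1}$. This gives weights $\pi_i'\ge0$, at most $8p$ of them nonzero, with $\sum_i\pi_i'y_iy_i^T\succeq\Sigma$ and $\sum_i\pi_i'\le9$. Take $\lceil N\pi_i'/18\rceil$ copies of each $y_i$. There are at most $N/2+8p\le N$ vectors in total, and we add zero vectors to obtain $z_1,\dots,z_N$. The matrix $Z$ with rows $z_j^T$ satisfies $Z^TZ\succeq NP/(18\kappa)$.

Let $W=PZ^+$, where $Z^+$ is the pseudoinverse. The last inequality gives $\ker Z\subset\ker P$, so $WZ=P$. It also gives $|Wy|^2\le\frac{18\kappa}{N}|ZZ^+y|^2\le\frac{18\kappa}{N}|y|^2$ for all $y$. Since $W$ has rank at most $d$, we get $\tr(WW^T)\le18\kappa d/N$.

The estimator is $WD$, where $D_j=(Y(\delta z_j)-Y(-\delta z_j))/(2\delta)$. The constant and quadratic Taylor terms cancel in $D_j$, so $|\E D_j-\ip{z_j}{\nabla f(0)}|\le\delta^2/6$. The $D_j$ are independent, with variances at most $1/(2\delta^2)$. The MSE is therefore at most
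\[
18\kappa\Big(\frac{\delta^4}{36}+\frac{d}{2N\delta^2}\Big),
\]
and $\delta^6=d/N$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:rot}]
Choose $z$ with $|z|=1$ and $\|z\|=\beta_p$, and let $V,V'$ be independent copies of $\Pi z$. By \eqref{e:iso}, for all $x$ and $w$,
\begin{align}
|\ip{\nabla\Delta f(x)}{w}|&=p\,\big|\E D^3f(x)[V,V,w]\big|\le p\beta_p^2\|w\|,\label{e:lap}\\
\sum_{i,j,k}(\partial_{ijk}f(x))^2&=p^2\,\E\big|D^3f(x)[V,V',\cdot]\big|^2\le p^2\beta_p^4\beta_1^2,\label{e:hs}
\end{align}
where $\Delta$ is the Laplacian.

Let $\varphi(u)=(f(\delta u)-f(-\delta u))/(2\delta)$, and let $\Phi=\sum_i\varphi(U_i)U_i$ be the noiseless value of one copy. Put $B_\delta=\E\Phi-\nabla f(0)$. Let $\zeta$ be the average of the $M$ copies of $\Phi-\E\Phi$, and let $\xi$ be the contribution of the observation noise. Given the bases, $\xi$ is centered with covariance at most $I/(2M\delta^2)$, which proves the third bound.

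For the first bound, let $U$ be uniform on the unit sphere. By the divergence theorem, $\E\Phi=(p/\delta)\E[f(\delta U)U]$ is the mean of $\nabla f$ over the Euclidean ball of radius $\delta$. Fix $w$ and put $g(r)=\E\ip{\nabla f(rU)}{w}$. By the divergence theorem again, $g'(r)$ is $r/p$ times the mean of $\ip{\nabla\Delta f}{w}$ over the ball of radius $r$. Hence \eqref{e:lap} gives $|g(r)-g(0)|\le r^2\beta_p^2\|w\|/2$. Since $\ip{B_\delta}{w}$ is a weighted average of $g(r)-g(0)$ over $0\le r\le\delta$, the first bound follows.

For the second bound, put $\bar v=\E\nabla\varphi(U)$ and $\psi(u)=\varphi(u)-\ip{\bar v}{u}$. By orthonormality,
\[
M\,\E|\zeta|^2=\E|\Phi-\E\Phi|^2\le\E|\Phi-\bar v|^2=p\,\E\psi(U)^2 .
\]
The function $\psi$ and its second partial derivatives are odd, so they have mean zero on the sphere. Its first partial derivatives have mean zero by the choice of $\bar v$. We can therefore apply Lemma \ref{l:poin} three times in succession. Since $D^3\psi(u)=\frac{\delta^2}{2}(D^3f(\delta u)+D^3f(-\delta u))$, inequality \eqref{e:hs} gives
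\[
p\,\E\psi(U)^2\le\frac{p}{(p-1)^3}\,\E\sum_{i,j,k}(\partial_{ijk}\psi(U))^2\le\frac{p^3}{(p-1)^3}\,\beta_1^2\beta_p^4\delta^4\le8\beta_1^2\beta_p^4\delta^4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:assouad}]
Take standard normal noise and fix a procedure. Let $\mathbb P_\epsilon$ be the joint law of the seed, queries and observations under $f_\epsilon$, and let $\E_\epsilon$ be the corresponding expectation. The chain rule for the Kullback--Leibler divergence gives
\[
\mathrm{KL}(\mathbb P_\epsilon,\mathbb P_{\epsilon^i})=\frac12\,\E_\epsilon\sum_j\big(f_\epsilon(X_j)-f_{\epsilon^i}(X_j)\big)^2 .
\]
By Pinsker's inequality, the total variation distance satisfies $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}\le\frac12+\frac14\mathrm{KL}$. Write $\widehat\theta_i=\ip{\widehat\theta}{u_i}$. Since $(t-\gamma_i)^2+(t+\gamma_i)^2\ge2\gamma_i^2$ for all $t$,
\[
\frac12\Big[\E_\epsilon(\widehat\theta_i-\epsilon_i\gamma_i)^2+\E_{\epsilon^i}(\widehat\theta_i+\epsilon_i\gamma_i)^2\Big]
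\ge\gamma_i^2\big(1-\mathrm{TV}(\mathbb P_\epsilon,\mathbb P_{\epsilon^i})\big)
\ge\gamma_i^2\Big(\frac12-\frac14\mathrm{KL}(\mathbb P_\epsilon,\mathbb P_{\epsilon^i})\Big).
\]
Summing over $i$ and averaging over $\epsilon$ yields
\[
2^{-m}\sum_\epsilon\E_\epsilon|\widehat\theta-\nabla f_\epsilon(0)|^2\ge\frac12\sum_i\gamma_i^2-\frac18\sum_j2^{-m}\sum_\epsilon\E_\epsilon J_\epsilon(X_j).
\]
This gives the sequential bound. For a nonadaptive procedure, the law of $X_j$ does not depend on $\epsilon$. The average over $\epsilon$ can then be taken inside the expectation, which gives the second bound.
\end{proof}

\end{document}
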